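# On the convergence of the iterates of barrier algorithms for linearly constrained optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The global theory of nonconvex barrier algorithms usually describes only limit points. We consider the strictly feasible primal–dual method of Birgin, Gardenghi, Martínez, and Santos, and exhibit a polynomial problem on which its iterates are bounded and oscillate forever. The remedy is to make the dual feasibility tolerance of the subproblems slightly larger than the barrier parameter $\mu$, for instance of order $\mu\log^2\mu$. Suppose that the objective is twice continuously differentiable and tame (for example, real analytic), that the iterates are bounded, and that an enforceable curvature condition holds. Then the whole primal sequence has finite length and converges to a KKT point, and each fixed run reaches KKT residual $\varepsilon$ in $o(1/\varepsilon)$ Newton iterations. With a suitable complementarity tolerance of order $o(\mu)$, the multipliers converge to the analytic center of the multiplier set. Convexity, strict complementarity, uniqueness of multipliers, and second-order sufficiency are not assumed.

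**Keywords** Linearly constrained optimization · Feasible barrier methods · Convergence of iterates · O-minimal structures

**Mathematics Subject Classification** 65K05 · 90C26 · 90C30 · 90C51

## 1 Introduction

A user who tightens the stopping tolerance of an optimization method expects the computed solution and its multipliers to settle down. A theorem asserting that limit points are stationary does not promise this. When stationary points are not isolated, the iterates may keep traveling among them while the residuals tend to zero.

We study this question for the problem

$$\text{Minimize } f(x)\ \text{ subject to } Ax=b \text{ and } \ell\le x\le u, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $A\in\mathbb R^{m\times n}$, and at least one bound is finite. We write $\mathcal F$ for the feasible set and $\mathcal F_0$ for the set of feasible points with $\ell<x<u$.

Birgin et al. (2021) proposed for (1) a feasible barrier method closely related to Ipopt (Wächter and Biegler 2006). Their main result, Theorem 2, assumes bounded inner iterates and uniformly positive definite reduced Newton matrices. It says that, if the primal–dual sequence has a limit point, this point satisfies the KKT conditions. Later work on nonconvex barrier methods gives further results on limit points (De Marchi and Themelis 2024) and worst-case bounds $O(\varepsilon^{-2})$ and $O(\varepsilon^{-3/2})$ for various approximate KKT conditions (Haeser et al. 2019; Dvurechensky and Staudigl 2024).

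Convergence to a single point is known for linear programming algorithms (Tapia et al. 1995) and for exact central paths of convex or definable problems (Monteiro and Zhou 1998; Basu and Mohammad-Nezhad 2025). It is also known for barrier minimizers near a solution satisfying second-order sufficiency (Wright and Orban 2002). A nonconvex problem, however, may have several central paths, and an algorithm need not stay with one of them.

For descent methods applied to a fixed function, convergence of the iterates follows from the Kurdyka–Łojasiewicz inequality (Kurdyka 1998; Absil et al. 2005; Attouch et al. 2013). The works closest to ours extend this technique to variable smoothing (Tao 2026), quadratic penalties (Xu et al. 2026), and Bregman proximal methods (Chen et al. 2026). The last of these also shows that its scaled inequality fails for the logarithmic kernel, even with a linear objective. In a primal–dual barrier method the merit function varies and the metric is of this logarithmic type. We know of no earlier theorem giving convergence of its iterates on general degenerate nonconvex analytic problems.

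Our main result, Theorem 2, provides such a theorem for bounded runs on tame problems. The Newton system, line search, and barrier update of Birgin et al. are kept, and the subproblem tolerances are changed. Uniform positive definiteness is replaced by a weaker curvature condition, which a simple safeguard enforces. We obtain finite length, convergence of the multipliers when complementarity is required to accuracy $o(\mu)$, and an $o(1/\varepsilon)$ iteration bound. This bound is asymptotic for each run and is not a worst-case bound over a class of problems.

The original tolerances do not suffice. Theorem 3 shows that the original method can oscillate on a polynomial of degree six, even when all the assumptions of Birgin et al. hold. The known examples of nonconvergent central paths (Gilbert et al. 2005; Bolte and Pauwels 2022) rely on data that are not tame.

Section 2 states the method and Section 3 develops its convergence theory. Section 4 contains the example, and Section 5 collects final remarks.

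**Notation** The Euclidean norm is $\|\cdot\|$ and $e$ is the vector of ones. We write $a\lesssim a'$ if $a\le ca'$ for a constant $c>0$ that may depend on the problem and the run, but not on the iteration counters or the target accuracy.

## 2 Proposed barrier method

Let $s(x)\in\mathbb R^N$ collect the slacks $x_i-\ell_i$ and $u_i-x_i$ of the finite bounds. Let $J$ be its constant Jacobian and $z\in\mathbb R^N$ the vector of bound multipliers. Put $S=\operatorname{diag}(s(x))$, $Z=\operatorname{diag}(z)$, and

$$\varphi_\mu(x)=f(x)-\mu\sum_{i=1}^N\log s_i(x),\qquad r(x,\lambda,z)=\nabla f(x)+A^T\lambda-J^Tz .$$

For $x\in\mathcal F$ and $z\ge0$, the KKT residual is $E_0=\max\{\|r\|_\infty,\|Sz\|_\infty\}$.

The $k$th subproblem, the minimization of $\varphi_{\mu_k}$ on $\mathcal F_0$, is considered solved when

$$\|r(x,\lambda,z)\|_\infty\le\varepsilon_k\quad\text{and}\quad\|Sz-\mu_ke\|_\infty\le\delta_k\mu_k. \tag{2}$$

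Throughout the paper, the tolerances are positive and satisfy

$$\sup_k\delta_k<\infty\quad\text{and}\quad\sup_k\frac{\varepsilon_k}{\delta_k\sqrt{\mu_k}}<\infty. \tag{3}$$

The choice $\varepsilon_k=\kappa_\varepsilon\mu_k$, $\delta_k=\kappa_\varepsilon$, with a constant $\kappa_\varepsilon>0$, gives the method of Birgin et al. (2021). We omit the final stopping test in order to study infinite sequences.

**Algorithm 1: Outer iterations**

**Input.** $x^0\in\mathcal F_0$, $\lambda^0$, $z^0>0$, $\mu_0>0$, $\kappa_\mu\in(0,1)$, and $\theta_\mu\in(1,2)$. Set $k\leftarrow0$.

**Step 1.1.** Run Algorithm 2 from $(x^k,\lambda^k,z^k)$ and call its output $(x^{k+1},\lambda^{k+1},z^{k+1})$.

**Step 1.2.** Set $\mu_{k+1}=\min\{\kappa_\mu\mu_k,\mu_k^{\theta_\mu}\}$, increase $k$, and go to Step 1.1.

**Algorithm 2: Inner iterations**

**Input.** Constants $\gamma,\tau_{\min}\in(0,1)$ and $\kappa_z>1$. Set $j\leftarrow0$. Below, $(x,\lambda,z)$ stands for $(x^{k,j},\lambda^{k,j},z^{k,j})$, a superscript $+$ marks the next iterate, and $\mu=\mu_k$.

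**Step 2.1.** If (2) holds, return $(x,\lambda,z)$.

**Step 2.2.** Find, by inertia correction, $\xi\ge0$ such that $H=\nabla^2f(x)+J^TS^{-1}ZJ+\xi I$ is positive definite on $\ker A$.

**Step 2.3.** Compute $d$, $\lambda^+$, and $\hat z$ from

$$Hd+A^T\lambda^+=-\nabla\varphi_\mu(x),\qquad Ad=0,\qquad \hat z=\mu S^{-1}e-S^{-1}ZJd. \tag{4}$$

**Step 2.4.** Let $\tau_k=\max\{\tau_{\min},1-\mu\}$. Take the largest $\alpha\in(0,1]$ with $s(x+\alpha d)\ge(1-\tau_k)s(x)$, and halve it until $x^+=x+\alpha d$ satisfies

$$\varphi_\mu(x^+)\le\varphi_\mu(x)+\gamma\alpha\nabla\varphi_\mu(x)^Td. \tag{5}$$

**Step 2.5.** If $ZJd\le\mu e$, set $\bar z=\hat z$. Otherwise, let $\bar z$ be the damped dual update of Birgin et al., whose form plays no role here. Obtain $z^+$ by projecting $\bar z$ onto the box defined by

$$\mu/\kappa_z\le s_i(x^+)z_i^+\le\kappa_z\mu,\qquad i=1,\dots,N. \tag{6}$$

Increase $j$ and go to Step 2.1.

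The inertia correction is that of Wächter and Biegler (2006), without an upper limit on $\xi$. It has constants $\xi_{\rm ini},\xi_{\min}>0$ and $0<\kappa^-<1<\kappa^+<\bar\kappa^+$, and it first tries $\xi=0$. If this fails and the previous correction $\xi_{\rm prev}$ (initially zero) is zero, it tries $\xi_{\rm ini}$ and multiplies by $\bar\kappa^+$ until success. If $\xi_{\rm prev}>0$, it tries $\max\{\xi_{\min},\kappa^-\xi_{\rm prev}\}$ and multiplies by $\kappa^+$.

Our proposal is to choose $\varepsilon_k$ so that

$$\sum_k\frac{\mu_k|\log\mu_k|}{\varepsilon_k}<\infty\quad\text{and}\quad\sum_k\frac{\varepsilon_k}{\sqrt{\mu_{k+1}}}<\infty. \tag{7}$$

Since $\mu_{k+1}=\mu_k^{\theta_\mu}$ for large $k$, condition (7) holds for $\varepsilon_k=\kappa_\varepsilon\mu_k(1+|\log\mu_k|)^{a}$ with any $a>1$. It also holds for

$$\varepsilon_k=\kappa_\varepsilon\mu_k^p,\qquad\theta_\mu/2<p<1. \tag{8}$$

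In both cases, (3) allows $\delta_k=\kappa_\varepsilon$ as well as $\delta_k=\varepsilon_k/\sqrt{\mu_k}\to0$.

## 3 Global convergence

We use the following assumptions.

**Assumption 1** The set $\mathcal F_0$ is nonempty, $A$ has full row rank, and $f$ is twice continuously differentiable.

**Assumption 2** The set of all iterates $x^{k,j}$ is bounded.

**Assumption 3** For each $k$ there is $\sigma_k\in(0,1]$ such that the directions used in outer iteration $k$ satisfy $d^THd\ge\sigma_k\|d\|^2$.

**Assumption 4** The function $f$ is *tame*: its restriction to each open ball is definable in an o-minimal expansion of the real field.

Assumption 2 holds when $\mathcal F$ is bounded. Birgin et al. require the inequality of Assumption 3 for all $d\in\ker A$, with $\sigma_k$ independent of $k$. Our version can be enforced for any prescribed $\sigma_k$ by a *curvature safeguard*, in the spirit of Chiang and Zavala (2016). If $d$ fails the inequality, add $\sigma_k$ to $\xi$ for this iteration only and solve (4) again. The results of this section hold with or without the safeguard.

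Assumption 4 covers subanalytic functions, in particular real analytic and semialgebraic ones, and functions built from these with $\exp$ and $\log$ on suitable domains. It is first needed in Lemma 3.

Let $X$ be the intersection of $\mathcal F$ with a closed ball containing the iterates, and let $\bar s$ bound the slacks on $X$. Let $L\ge1$ bound $\|\nabla^2f\|$ within distance $\sqrt{\mu_0}$ of $X$. Every trial value $\xi>L$ is accepted, so by induction $\xi\le\max\{\xi_{\rm ini},\xi_{\min},\bar\kappa^+L\}+1$. For each inner iteration, define

$$t=S^{-1}Jd,\qquad D^2=\|d\|^2+\sum_is_iz_it_i^2,\qquad \Delta=\varphi_\mu(x)-\varphi_\mu(x^+).$$

The first lemma gives estimates that are uniform in the barrier parameter.

**Lemma 1** *Suppose that Assumptions 1–3 hold. There is $c_1>0$, depending only on $\kappa_z$, such that:*

(a) *every inner iteration satisfies $d^THd\gtrsim\sigma_kD^2$ and $\Delta\gtrsim\sigma_kD\|x^+-x\|$;*

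(b) *if $j\ge1$, then $\Delta\gtrsim\sigma_k^2D\min\{D,\sqrt\mu\}$;*

(c) *if $j\ge1$ and $D\le c_1\sqrt\mu$, then $z^+=\hat z$, $\ \mu/2\le s_i\hat z_i\le3\mu/2$ for all $i$, and*

$$\|S^+z^+-\mu e\|_\infty\le\tfrac52\sqrt{\kappa_z\mu}\,D,\qquad\|r(x,\lambda^+,\hat z)\|+\|r(x^+,\lambda^+,z^+)\|\lesssim D.$$

*Proof* By the definition of $H$ and Assumption 3,

$$D^2\le d^THd+(L+1)\|d\|^2\le(L+2)\sigma_k^{-1}d^THd.$$

By (4) and (5), $\Delta\ge\gamma\alpha\,d^THd$. This proves (a).

If $j\ge1$, the current point satisfies the bounds (6), so $\|t\|\le\sqrt{\kappa_z/\mu}\,D$. For (b) we may assume $D>0$. The first trial step in Step 2.4 is at least $\min\{1,\tau_{\min}\sqrt{\mu/\kappa_z}/D\}$. If $\alpha D\le\frac12\sqrt{\mu/\kappa_z}$, the inequality $-\log(1+a)\le-a+a^2$, valid for $|a|\le\frac12$, gives

$$\varphi_\mu(x+\alpha d)-\varphi_\mu(x)\le-\alpha\,d^THd+\alpha^2(L+\kappa_z)D^2.$$

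Thus (5) holds if, in addition, $\alpha\le(1-\gamma)\sigma_k/[(L+2)(L+\kappa_z)]$. The accepted step therefore satisfies $\alpha\gtrsim\sigma_k\min\{1,\sqrt\mu/D\}$, and (b) follows.

For (c), note that $s_i\hat z_i=\mu-s_iz_it_i$ and $|(ZJd)_i|=|s_iz_it_i|\le\sqrt{\kappa_z\mu}\,D$. For small $c_1$ the last quantity is at most $\mu/2$. This gives $\bar z=\hat z$ and the bounds on $s_i\hat z_i$. Since $s_i^+=s_i(1+\alpha t_i)$, we get $|s_i^+\hat z_i-\mu|\le\frac52\sqrt{\kappa_z\mu}\,D$. For small $c_1$ this is at most $(1-1/\kappa_z)\mu$, so the projection in Step 2.5 is inactive. Finally, (4) gives $r(x,\lambda^+,\hat z)=-(\nabla^2f(x)+\xi I)d$, and $\|\nabla f(x^+)-\nabla f(x)\|\le L\|d\|$. □

By Lemma 1(c) and (3), we can fix $c_2>0$, with $c_2\varepsilon_k\le c_1\sqrt{\mu_k}$ for all $k$, such that an iteration with $j\ge1$ and $D\le c_2\varepsilon_k$ produces a point satisfying (2). We call an iteration *long* if $j\ge1$ and $D>c_2\varepsilon_k$. In each subproblem, only the first and the last iteration can fail to be long.

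We first recover the limit-point theorem, without assuming that a dual limit point exists.

**Theorem 1** *Suppose that Assumptions 1–3 hold. Then every call to Algorithm 2 terminates, the sequence $\{(x^k,\lambda^k,z^k)\}$ is bounded, and its limit points satisfy the KKT conditions of (1).*

*Proof* For fixed $k$, Lemma 1(b) bounds $\Delta$ away from zero on long iterations. Since $\varphi_{\mu_k}$ is bounded below on $X\cap\mathcal F_0$, there are finitely many of them.

For $x\in X$ and $z\ge0$, multiplying the definition of $r$ by $x^0-x\in\ker A$ gives

$$s(x^0)^Tz=s(x)^Tz+(\nabla f(x)-r(x,\lambda,z))^T(x^0-x). \tag{9}$$

As $s(x^0)>0$, relations (2) and (3) show that $\{z^k\}$ is bounded. Then $\{\lambda^k\}$ is bounded because $A$ has full row rank. The last assertion follows by taking limits in (2). □

By (9), there is $\zeta>0$ that bounds the components of all $z^k$ and of all vectors $\hat z$ covered by Lemma 1(c). The initial point cannot satisfy (2) for every $k$, so some inner iteration is performed. Hence (2), (6), and the monotonicity of $\mu_k$ give

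$$\mu_k/\kappa_z\le s_i(x^{k+1})z_i^{k+1}\le(1+\delta_k)\mu_k\quad\text{for all $i$ and all large } k. \tag{10}$$

We next show that primal convergence controls the multipliers. Let $P$ be the orthogonal projector onto $\ker A$. For a KKT point $x^*\in X$, define

$$\mathcal M=\{z\ge0: s(x^*)^Tz=0,\ P(\nabla f(x^*)-J^Tz)=0\}.$$

This is a polytope by (9). Let $\mathcal I$ be the set of indices $i$ such that $z_i>0$ for some $z\in\mathcal M$. The *analytic center* $z^*$ is the unique maximizer of $\sum_{i\in\mathcal I}\log z_i$ on $\mathcal M$, and $\lambda^*$ is defined by $r(x^*,\lambda^*,z^*)=0$. The next proof adapts an orthogonality argument from linear and convex programming (Güler and Ye 1993; Monteiro and Zhou 1998).

**Lemma 2** *Suppose that Assumptions 1–3 hold and $x^k\to x^*$. Then every limit point of $\{z^k\}$ has support $\mathcal I$. If $\delta_k\to0$, then*

$$\|z^{k+1}-z^*\|+\|\lambda^{k+1}-\lambda^*\|\lesssim\|x^{k+1}-x^*\|+\varepsilon_k+\mu_k+\delta_k.$$

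*Proof* For $z',z''\in\mathcal M$ and $x\in\mathcal F$, we have $s(x)^T(z'-z'')=(x-x^*)^TJ^T(z'-z'')=0$. Write $z=z^{k+1}$ and $w_i=s_i(x^{k+1})z_i/\mu_k$. Then

$$\sum_{i\in\mathcal I}w_i\frac{z_i'}{z_i}=\sum_{i\in\mathcal I}w_i\frac{z_i''}{z_i}. \tag{11}$$

Let $z''$ be a limit point of $\{z^k\}$. Along the corresponding subsequence, the right-hand side of (11) is bounded. Choosing $z'$ positive on $\mathcal I$ and using (10), we see that $z''$ is positive on $\mathcal I$.

If $\delta_k\to0$, then $w_i\to1$, and (11) yields $\sum_{\mathcal I}(z_i'-z_i'')/z_i''=0$ for all $z'\in\mathcal M$. By concavity of the logarithm, $z''=z^*$. Hence $z^k\to z^*$.

By the theorem of Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the violation of its defining system. So there is $z'\in\mathcal M$ with $\|z-z'\|\lesssim\|x^{k+1}-x^*\|+\varepsilon_k+\mu_k$. The vector $v=z'-z^*$ is supported on $\mathcal I$ and satisfies $\sum_{\mathcal I}v_i/z_i^*=0=\sum_{\mathcal I}w_iv_i/z_i$. Subtracting these equalities gives

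$$\sum_{i\in\mathcal I}\frac{v_i\,[\,v_i+(z_i-z_i')+(1-w_i)z_i^*\,]}{z_iz_i^*}=0.$$

The denominators have positive limits, so $\|v\|\lesssim\|z-z'\|+\delta_k$. The estimate for $\lambda^{k+1}$ follows from (2) and the rank of $A$. □

To prove primal convergence, we need an inequality of Kurdyka–Łojasiewicz type in which dual infeasibility and complementarity appear separately. We use the following facts on o-minimal structures (van den Dries and Miller 1996).

- Sets described by first-order formulas with definable data are definable.
- A definable set is a finite union of connected $C^1$ manifolds.
- A definable family of nonempty sets has a definable selection.
- A definable real function on $(0,1)$ is $C^1$ and monotone near $0$.
- Bounded subanalytic sets are definable in the structure $\mathbb R_{\rm an}$. There, a bounded definable function on $(0,1)$ has a convergent Puiseux expansion at $0$.

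Moreover, every o-minimal expansion of the real field remains o-minimal when $\exp$ is added (Speissegger 1999).

Let $Y=X\times[0,\zeta]^N$. For $y=(x,z)\in Y$, put

$$\rho(y)=\|P(\nabla f(x)-J^Tz)\|,\qquad g(y)=s(x)^Tz,$$

and let $V=\{f(x):y\in Y,\ \rho(y)=g(y)=0\}$. This set is nonempty by Theorem 1.

**Lemma 3** *Suppose that Assumptions 1–4 hold, and let $\omega(\tau)=\tau(1+|\log\tau|)$, with $\omega(0)=0$. Then $V$ is finite. Moreover, there are $c_3>0$ and a bounded nondecreasing function $\chi\ge0$, with $\int_0^\infty\chi(\tau)\tau^{-2}d\tau<\infty$, such that*

$$\operatorname{dist}(f(x),V)\le\chi(\tau)+c_3\,\omega(g(y)) \tag{12}$$

*for all $y\in Y$ and all positive $\tau\ge\max\{\rho(y),g(y)\}$. If $f$ is subanalytic, the same holds with $\omega(\tau)=\tau^a$ for any rational $a\in(0,1)$, and then $\chi(\tau)\lesssim\tau^{1+\beta}$ for some $\beta>0$.*

*Proof* Along a $C^1$ curve in $Y$ we have $x'\in\ker A$. Therefore

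$$|(f\circ x)'|\le\rho(y)\|x'\|+\sum_iz_i\,|(s_i\circ x)'|. \tag{13}$$

On a curve contained in $\{\rho=g=0\}$, the right-hand side vanishes, because $s_i$ is locally zero wherever $z_i>0$. That set is a finite union of connected $C^1$ manifolds, so $V$ is finite.

We work in a structure in which $\omega$ is also definable, taking $\mathbb R_{\rm an}$ in the subanalytic case. Splitting the integral below at $v=G$ shows that $c_3$ can be chosen with

$$N\int_0^{\bar s}\min\{\zeta,G/v\}\,dv\le\tfrac12c_3\,\omega(G)\quad\text{for }0\le G\le1. \tag{14}$$

Let $\chi(\tau)$ be the maximum of $\operatorname{dist}(f(x),V)$ over the nonempty compact set

$$\{y\in Y:\ \rho(y)\le\tau,\ \ g(y)\le\tau,\ \ \operatorname{dist}(f(x),V)\ge c_3\omega(g(y))\}.$$

Then $\chi$ is bounded and nondecreasing, and (12) holds. It remains to estimate $\chi$ near zero.

Choose definably a maximizer $y(\tau)=(x(\tau),z(\tau))$. On some interval $(0,\tau_0]$ with $\tau_0\le1$, its coordinates, its slacks, and $g(y(\tau))$ are $C^1$ and monotone. Thus the curve has finite length and a limit at $0$. At this limit $\rho=g=0$, so $f(x(0^+))\in V$ and $g(y(\cdot))$ is nondecreasing.

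For $0<\tau'\le\tau\le\tau_0$ we then have $z_i(\tau')\le\zeta$ and $z_i(\tau')s_i(x(\tau'))\le g(y(\tau))$. Integrate (13), and change variables by the monotone function $s_i\circ x$ in the $i$th term. By (14),

$$\chi(\tau)\le\int_0^\tau v\|x'(v)\|\,dv+\tfrac12c_3\,\omega(g(y(\tau)))\le\int_0^\tau v\|x'(v)\|\,dv+\tfrac12\chi(\tau).$$

Hence $\chi(\tau)\le2\int_0^\tau v\|x'(v)\|\,dv$. Fubini's theorem gives $\int_0^{\tau_0}\chi(\tau)\tau^{-2}d\tau\le2\int_0^{\tau_0}\|x'\|<\infty$. In $\mathbb R_{\rm an}$, the Puiseux expansion gives $\|x'(v)\|\lesssim v^{\beta-1}$ near $0$ for some $\beta>0$, and so $\chi(\tau)\lesssim\tau^{1+\beta}$. □

Both the length of the trajectory and the number of iterations will be controlled by

$$\Lambda_k=\sum\Delta/D,$$

where the sum runs over the long iterations of subproblem $k$.

**Lemma 4** *Suppose that Assumptions 1–4 and (7) hold. Then $\sum_k\Lambda_k<\infty$. If $f$ is subanalytic and (8) holds, then $\Lambda_k\lesssim\mu_k^{\beta}$ for some $\beta>0$.*

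*Proof* Take $\omega$ as in Lemma 3, using $\omega(\tau)=\tau^a$ with $p<a<1$ for the second assertion. In both cases $\sum_k\omega(\mu_k)/\varepsilon_k<\infty$, and in particular $\mu_k\lesssim\omega(\mu_k)\lesssim\varepsilon_k$. Also, $\omega$ is nondecreasing and $\omega(c\mu_k)\lesssim\omega(\mu_k)$ for each constant $c$. It suffices to consider large $k$.

The function $\Phi_k(x)=f(x)+\mu_k\sum_i\log(\bar s/s_i(x))$ differs from $\varphi_{\mu_k}$ by a constant, and $f\le\Phi_{k+1}\le\Phi_k$ on $X\cap\mathcal F_0$. So the values $\Phi_k(x^{k,j})$, in the order in which they are generated, decrease to a limit $f^*$. Put $h^{k,j}=\Phi_k(x^{k,j})-f^*\ge0$. The intervals $(h^{k,j+1},h^{k,j}]$ associated with the inner iterations are pairwise disjoint, and each has length $\Delta$.

Consider the pairs $(x^{k+1},z^{k+1})$ and the pairs $(x^{k,j},\hat z)$ covered by Lemma 1(c). They belong to $Y$. By (10) and Lemma 1(c), they satisfy $g\lesssim\mu_k$ and $s_i\gtrsim\mu_k/\zeta$. Hence $0\le\Phi_k-f\lesssim\omega(\mu_k)$ at these points, and their objective values tend to $f^*$ uniformly as $k\to\infty$. By Theorem 1, $f^*\in V$. Since $V$ is finite, $\operatorname{dist}(f,V)=|f-f^*|$ at all these points for large $k$.

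We now apply (12). Note that $\chi(\tau)\le\tau\int_\tau^\infty\chi(v)v^{-2}dv\lesssim\tau$. At $(x^{k+1},z^{k+1})$ we have $\max\{\rho,g\}\lesssim\varepsilon_k$, so

$$h^{k+1,0}\le\Phi_k(x^{k+1})-f^*\lesssim\varepsilon_k. \tag{15}$$

At a long iteration with $D\le c_1\sqrt{\mu_k}$, the pair $(x^{k,j},\hat z)$ satisfies $\max\{\rho,g\}\lesssim D$. Thus, for a constant $c_4>0$,

$$h^{k,j}\le\chi(c_4D)+c_4\,\omega(\mu_k). \tag{16}$$

Split the long iterations into three classes.

(i) Those with $D>c_1\sqrt{\mu_k}$. By (15), they contribute to $\Lambda_k$ at most $h^{k,0}/(c_1\sqrt{\mu_k})\lesssim\varepsilon_{k-1}/\sqrt{\mu_k}$.

(ii) Those not in (i) with $h^{k,j}\le2c_4\omega(\mu_k)$. Their decreases in subproblem $k$ add up to at most $2c_4\omega(\mu_k)$, so they contribute $\lesssim\omega(\mu_k)/\varepsilon_k$.

(iii) The remaining ones, which satisfy $h^{k,j}\le2\chi(c_4D)$ by (16). Those with $D\le\tau$ have disjoint intervals contained in $[0,2\chi(c_4\tau)]$. Summing over this class and over all large $k$ at once, we get

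$$\sum\frac\Delta D=\int_0^\infty\frac1{\tau^2}\sum_{D\le\tau}\Delta\;d\tau\le\int_0^\infty\frac{2\chi(c_4\tau)}{\tau^2}\,d\tau<\infty .$$

The contributions of (i) and (ii) are summable, which proves the first assertion.

For the second, restrict the last identity to a single $k$ and use (15). With $\beta$ from Lemma 3, class (iii) contributes

$$\lesssim\int_0^\infty\min\{\tau^{1+\beta},\varepsilon_{k-1}\}\,\tau^{-2}d\tau\lesssim\varepsilon_{k-1}^{\beta/(1+\beta)}.$$

Since $\mu_{k-1}=\mu_k^{1/\theta_\mu}$, all three contributions are bounded by multiples of positive powers of $\mu_k$. □

We can now state the main result. Let $T(\varepsilon)$ be the total number of inner iterations performed until the first iterate with $E_0\le\varepsilon$ is generated.

**Theorem 2** *Suppose that Assumptions 1–4 hold and that the tolerances satisfy (3) and (7). Suppose also that one of the following holds:*

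(I) $\inf_k\sigma_k>0$;

(II) *$f$ is subanalytic, $\varepsilon_k$ is given by (8), and $\log\sigma_k/\log\mu_k\to0$.*

*Then:*

(a) *$\sum_{k,j}\|x^{k,j+1}-x^{k,j}\|<\infty$, and the whole sequence of inner and outer primal iterates converges to a KKT point $x^*$ of (1).*

(b) *Every limit point of $\{z^k\}$ is a multiplier of maximal support at $x^*$. If $\delta_k\to0$, then $(\lambda^k,z^k)\to(\lambda^*,z^*)$, where $z^*$ is the analytic center of $\mathcal M$.*

(c) *$T(\varepsilon)=o(1/\varepsilon)$ as $\varepsilon\to0$.*

(d) *In case (II), there is $\beta>0$ such that $\|x^{k,j}-x^*\|\lesssim\mu_k^\beta$ and $T(\varepsilon)=O(\varepsilon^{\beta-1})$. If $\delta_k\to0$, then also $\|(\lambda^{k+1},z^{k+1})-(\lambda^*,z^*)\|\lesssim\mu_k^\beta+\delta_k$.*

*Proof* Set $\mu_{-1}=\mu_0$ and $a_k=\sigma_k^{-2}(\Lambda_k+\sqrt{\mu_{k-1}})$. In case (I), Lemma 4 gives $\sum_ka_k<\infty$. In case (II), it shows that $a_k$ is bounded by a multiple of a positive power of $\mu_k$, so the series again converges. By (3), $\varepsilon_k\lesssim\sqrt{\mu_k}\le a_k$.

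Consider the first iteration of subproblem $k$, for large $k$. By (4), the Cauchy–Schwarz inequality, and (2) and (10) for the index $k-1$,

$$d^THd=-r^Td+\sum_i(\mu_k-s_iz_i)t_i\le\Big(\|r\|^2+\sum_i\frac{(\mu_k-s_iz_i)^2}{s_iz_i}\Big)^{1/2}D\lesssim\sqrt{\mu_{k-1}}\,D.$$

By Lemma 1(a), this step has length $\lesssim\sqrt{\mu_{k-1}}/\sigma_k$, and the long steps have total length $\lesssim\Lambda_k/\sigma_k$. There is at most one other step, of length at most $c_2\varepsilon_k$. Thus the distance traveled in subproblem $k$ is $\lesssim a_k$. Together with Theorem 1 and Lemma 2, this proves (a) and (b). Summing the tail, with $\mu_{k+1}\le\kappa_\mu\mu_k$, gives the distance estimates in (d).

Given a small $\varepsilon>0$, let $K$ be the first index with $\varepsilon_K\le\varepsilon$. Then $K\to\infty$ as $\varepsilon\to0$. The terms of both series in (7) tend to zero, so for small $\varepsilon$,

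$$\max\{\kappa_z,1+\delta_K\}\,\mu_K\le\varepsilon_K\le\varepsilon<\varepsilon_{K-1}\le\sqrt{\mu_K}.$$

Hence $E_0\le\varepsilon$ holds at the end of subproblem $K$ at the latest. By Lemma 1(c) and (6), it also holds after any iteration of that subproblem with $j\ge1$ and $D\le c_5\varepsilon$, where $c_5>0$ is a small constant.

Consequently, in each subproblem $k\le K$, all but at most three of the iterations counted by $T(\varepsilon)$ are long and satisfy $\min\{D,\sqrt{\mu_k}\}\gtrsim\max\{\varepsilon_k,\varepsilon\}$. By Lemma 1(b), each of these contributes $\gtrsim\sigma_k^2\max\{\varepsilon_k,\varepsilon\}$ to $\Lambda_k$. Using $\varepsilon_k\lesssim a_k$ to absorb the exceptional iterations with $k<K$, we obtain

$$\varepsilon\,T(\varepsilon)\lesssim\varepsilon+\sum_{k=0}^\infty a_k\min\{1,\varepsilon/\varepsilon_k\}.$$

Dominated convergence gives (c). In case (II), $a_k\lesssim\varepsilon_k^{2\beta}$ for some $\beta\in(0,1)$, and $\min\{1,\varepsilon/\varepsilon_k\}\le(\varepsilon/\varepsilon_k)^\beta$. The right-hand side is then $O(\varepsilon^\beta)$, which completes (d). □

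With the safeguard and a bounded feasible set, no hypothesis on the generated sequence remains.

**Corollary 1** *Suppose that Assumption 1 holds, $f$ is real analytic, and $\mathcal F$ is bounded. Use (8), $\delta_k=\mu_k^{p-1/2}$, and the curvature safeguard with $\sigma_k=10^{-k}$. Then, from every admissible starting point, $(x^k,\lambda^k,z^k)$ converges to a KKT triple, R-superlinearly in $k$, and $T(\varepsilon)=O(\varepsilon^{\beta-1})$ for some $\beta>0$.*

*Proof* Since $|\log\mu_k|$ eventually grows geometrically, case (II) of Theorem 2 applies. The error is bounded by a multiple of a positive power of $\mu_k$, and $\mu_k\to0$ superlinearly. □

## 4 An example with oscillating iterates

We now show that Theorem 2(a) fails with the original tolerances. For a small $\eta>0$, consider

$$\text{Minimize } f(x)=4x_1^4+\tfrac14x_2^4+\eta\,x_2^4\,W(q,v,w)-\tfrac12x_5^2\ \text{ subject to } x_1,x_2\ge0, \tag{17}$$

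where $x\in\mathbb R^5$,

$$q=\frac{4x_1^2}{x_2^2},\qquad v=\frac{x_3}{\sqrt\eta\,x_2},\qquad w=\frac{x_4}{\eta^2},$$

$$W=\frac{(v^2-1)^2}4+\frac{(w-v)^2}{40}+8(1-q)(vw-1).$$

The denominators cancel, so $f$ is a polynomial of degree six. An equality constraint may be included by adding a variable fixed at zero. Put $\nu=\mu/x_2^4$.

Since $W$ and $\nabla W$ vanish at $q=1$, $v=w=\pm1$, these values, with $\nu=1$ and $x_5=0$, define two central paths. Their limits are $(0,0,0,\pm\eta^2,0)$. After each reduction of $\mu$, the ratio $q$ drops for a while, which reverses the sign of $v$. The slow variable $w$ then follows $v$ to the other path. The variable $x_5$ only serves to keep the inertia correction active.

In this section, constants in $O(\cdot)$ may depend on $\eta$ and on the algorithmic constants. We denote by $\mathrm{err}$ any quantity bounded in absolute value by $c\eta+O(x_2)$, with $c$ independent of $\eta$. It can be made arbitrarily small by choosing first $\eta$ and then an upper bound for $x_2$. Let $\bar\xi=\max\{\xi_{\rm ini},\xi_{\min},\bar\kappa^+\}$.

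**Lemma 5** *Consider an inner iteration on (17) with $\xi_{\rm prev}\le\bar\xi$, $\ x_5=0$, $\ x_iz_i\le2\kappa_zx_2^4$ for $i=1,2$, and*

$$0<\nu\le2,\qquad \tfrac15\le q\le2,\qquad|v|\le3,\qquad|w|\le4.$$

*If $x_2$ is small enough, then $1<\xi\le\bar\xi$, $\ d_5=0$, $\ \|d\|=O(x_2^3)$, $\ d^THd\ge\frac12\|d\|^2$, and $\alpha=1$. Moreover, with $h=x_2^2/\xi$,*

$$\begin{aligned}
\log(\nu^+/\nu)&=h\,[4(1-\nu)+\mathrm{err}],& q^+-q&=h\,[F_q+\mathrm{err}],\\
w^+-w&=-h\,x_2^2\,\eta^{-3}[W_w+\mathrm{err}],\quad& v^+-v&=h\,[F_v+\mathrm{err}],
\end{aligned} \tag{18}$$

*where $W_w=\partial W/\partial w=(w-v)/20+8(1-q)v$ and*

$$F_q=\nu(8-2q)+2q-8q^2,\qquad F_v=(2-\nu)v-v^3+\frac{w-v}{20}-8(1-q)w .$$

*Proof* Differentiation gives

$$x_1\partial_1f=x_2^4(q^2+\mathrm{err}),\quad x_2\partial_2f=x_2^4(1+\mathrm{err}),\quad\partial_3f=\sqrt\eta\,x_2^3W_v,\quad\partial_4f=x_2^4W_w/\eta. \tag{19}$$

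The matrix $H$ is block diagonal, with blocks $H_0+\xi I$ for the first four variables and $\xi-1$ for the fifth. Let $\Gamma=\operatorname{diag}(x_2,x_2,x_2,1)$. Apart from its last term, $f$ is homogeneous of degree four in $(x_1,x_2,x_3)$. Together with the bound on $x_iz_i$, this gives $\Gamma H_0\Gamma=O(x_2^4)$. Thus $H_0$ and $\Gamma H_0\Gamma^{-1}$ are $O(x_2^2)$. For small $x_2$, a trial value $\xi$ is accepted exactly when $\xi>1$, so $1<\xi\le\bar\xi$. Also $d_5=0$ and $d^THd\ge\frac12\|d\|^2$.

In the first four variables, (4) reads $(\xi I+\Gamma H_0\Gamma^{-1})\Gamma d=-\Gamma\nabla\varphi_\mu$, and the right-hand side is $O(x_2^4)$. Hence

$$\Gamma d=-\xi^{-1}\Gamma\nabla\varphi_\mu+O(x_2^6). \tag{20}$$

In particular, $\|d\|=O(x_2^3)$ and $d_i/x_i=O(x_2^2)$ for $i=1,2$, so the first trial step is $\alpha=1$. Along this step, the Hessian of $\varphi_\mu$ in the first four variables is $O(x_2^2)$, so (5) holds.

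By (19) and (20),

$$\frac{d_1}{x_1}=h\Big[\frac{4(\nu-q^2)}q+\mathrm{err}\Big],\qquad \frac{d_2}{x_2}=h[\nu-1+\mathrm{err}],\qquad \frac{d_3}{\sqrt\eta\,x_2}=h[-W_v+\mathrm{err}],$$

and $d_4=-hx_2^2\eta^{-1}[W_w+\mathrm{err}]$. Substituting in the definitions of $\nu$, $q$, $v$, and $w$ gives (18). □

**Theorem 3** *Fix $\kappa_\varepsilon>0$ and the constants of Algorithms 1 and 2, used without the safeguard. Suppose that (3) holds, that $\delta_k\le\kappa_\varepsilon$, and that $\varepsilon_k\le\kappa_\varepsilon\mu_k$ whenever $\mu_k\le1$. Suppose also that $\delta_k\ge1$ for all $k$, or that $\mu_0$ is sufficiently small. Then there are $\eta>0$ and a starting point such that the run on (17) satisfies Assumptions 1–4 with $\sigma_k=\frac12$, and $\{x^k\}$ does not converge.*

*If, in addition, $\kappa^-\kappa^+=1$ and $\xi_{\min}\le\kappa^-$, then the matrices $H$ are uniformly positive definite.*

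*Proof* Let $\vartheta=10^{-3}$. We prove the following claim for $\eta$ small and then $\mu_{k-1}$ small.

*Claim.* Suppose that subproblem $k$ starts with $x_5=0$, $\ \xi_{\rm prev}\le\bar\xi$, $\ x_iz_i\le\kappa_z\mu_{k-1}$, and with $(\mu_{k-1}/x_2^4,q,v,w)$ within $\vartheta$ of $(1,1,-1,-1)$ in each component. Then it ends with $(\nu,q,v,w)$ within $\vartheta$ of $(1,1,1,1)$.

Call the sum of the numbers $h$ the elapsed *time*. The increments in (18) tend to zero with $x_2$, and the errors are as small as we wish. Therefore the iterates cannot leave a box through a face on whose closure the leading term in (18) points strictly inward. Likewise, a coordinate whose leading term is bounded away from zero moves in the corresponding direction, and for $\log\nu$, $q$, and $v$ its speed is bounded away from zero. We use these observations finitely many times. All the boxes below lie in the region of Lemma 5, and the bound on $x_iz_i$ is preserved by (6).

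*Initial bounds.* As long as $-2\le w\le-\frac12$, the inequalities

$$\nu\le1+\vartheta,\qquad\tfrac15\le q\le1+\vartheta,\qquad|v|\le3$$

persist. Indeed, $1-\nu<0$ at $\nu=1+\vartheta$. We have $F_q\ge0.08$ at $q=\frac15$, and $F_q\le10q(1-q)<0$ at $q=1+\vartheta$. Finally, $vF_v<0$ at $|v|=3$.

Moreover, $\nu$ increases until it reaches $1-\vartheta$ and does not fall below this value afterwards. Its initial value is at most $2\mu_{k-1}^{\theta_\mu-1}$, which is arbitrarily small. Hence $x_2$ never exceeds its initial value $\bar x_2$.

*First phase: $v$ changes sign.* Let $\nu_0=1/(10+4\kappa_\varepsilon)$. By (19), test (2) implies $1+\mathrm{err}\le(1+2\kappa_\varepsilon)\nu$. So the subproblem cannot end while $\nu\le\nu_0$. Since $\log\nu$ has speed at most $5$, this regime lasts an arbitrarily long time.

In this regime, $F_q\le-0.3$ for $q\ge\frac12$. After a bounded time, $q\le\frac12$, and this persists while $\nu\le\nu_0$. Then, for $-3\le v\le\frac12$,

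$$F_v=\big[(2-\nu-\tfrac1{20})v-v^3\big]+\tfrac w{20}-8(1-q)w\ge-1.1-0.1+2>0.$$

Thus $v\ge\frac12$ after a further bounded time, before $\nu$ reaches $\nu_0$. This inequality persists in the remaining phases, because

$$F_v\ge0.1\quad\text{when } v=\tfrac12,\ \ \nu\le1+\vartheta,\ \ w\ge-4,\ \ (1-q)w\le4\vartheta. \tag{21}$$

*Second phase: $q$ returns to one.* Once $\nu\ge1-\vartheta$, we have $F_q\ge10q(1-q)>0$ for $\frac15\le q\le1-\vartheta$. Unless the subproblem ends earlier, $|q-1|\le\vartheta$ after a further bounded time.

We must check that $w$ stays in $[-2,-\frac12]$ up to this moment. While $\nu<1-\vartheta$, each step decreases $x_2^2$ by at least $\vartheta hx_2^2$. So $\sum hx_2^2\le\bar x_2^2/\vartheta$ over those steps. The remaining steps take a bounded time. By (18), the total change in $w$, up to a hypothetical first exit from the interval, is $O(\bar x_2^2)$. No exit occurs when $\bar x_2$ is small.

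*Third phase: $w$ follows $v$.* The box

$$|\nu-1|\le\vartheta,\qquad|q-1|\le\vartheta,\qquad\tfrac12\le v\le3,\qquad|w|\le4$$

is invariant. The faces in $\nu$ and $q$ were treated above, and (21) treats $v=\frac12$. At $v=3$ we have $F_v<0$. At $w=\pm4$ we have $\pm W_w\ge\frac1{20}-24\vartheta>0$.

*Termination.* The iterates are bounded, and Assumption 3 holds with $\sigma_k=\frac12$. By Theorem 1, the subproblem ends. At that moment $\nu>\nu_0$ and $v\ge\frac12$. The last iteration has $j\ge1$, because a single step changes $\log\nu$ by $O(x_2^2)$. It also has $D=O(x_2^3)=\sqrt\mu\,O(x_2)$.

The complementarity estimate of Lemma 1(c), whose constants depend only on $\kappa_z$, gives $x_iz_i=\mu(1+O(x_2))$ at the final point. Combining this with (2) and (19), we find that $1-\nu$, $\ q^2-\nu$, $\ W_v$, and $W_w$ are all of the form $\mathrm{err}$. So are $q-1$, $\ w-v$, and $v^3-v$. Since $v\ge\frac12$, the claim follows.

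*Conclusion.* The problem is invariant under $(x_3,x_4)\mapsto(-x_3,-x_4)$, so the claim also holds with the signs reversed. Start at the exact primal–dual central point with $v=w=-1$ for a sufficiently small $\mu_{k_0}$. Take $k_0=0$ if $\mu_0$ is small enough. Otherwise $\delta_k\ge1$, and this point satisfies (2) for every $k\le k_0$. In both cases, the claim applies inductively to every $k>k_0$. Hence $x_4^k/\eta^2$ is alternately within $\vartheta$ of $1$ and of $-1$.

Finally, if $\kappa^-\kappa^+=1$ and $\xi_{\min}\le\kappa^-$, every correction equals the first one times an integer power of $\kappa^+$. All corrections exceed $1$, so $\inf(\xi-1)>0$. The other block of $H$ has eigenvalues at least $\frac12$. □

The nonconvergence statement includes the values $\mu_0=0.1$ and $\kappa_\varepsilon=10$ used by Birgin et al. With the additional choice of inertia constants, all four assumptions of their Theorem 2 hold. Theorems 2 and 3 together identify the critical exponent of the tolerance.

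**Corollary 2** *Let $\delta_k=\kappa_\varepsilon\ge1$ and $\varepsilon_k=\kappa_\varepsilon\mu_k^p$ with $p>\theta_\mu/2$. The primal iterates converge in every run satisfying Assumptions 1–4 with $\inf_k\sigma_k>0$ if and only if $p<1$.*

## 5 Final remarks

For bounded runs on tame problems, under the curvature conditions of Theorem 2, a logarithmic change in one tolerance turns a statement about limit points into convergence of the whole primal sequence. A suitably tighter complementarity test gives convergence of the multipliers as well. The example explains why the first change helps. Forces of order $\mu$ can move the iterates a fixed distance in every subproblem, and a tolerance of order $\mu$ can oblige the method to follow them.

We have not settled the case of tolerances between $\mu$ and $\mu|\log\mu|$, and the exponent $\beta$ in Theorem 2 depends on the problem. The example uses a special starting point, and its limit points are saddle points, so it says nothing about how often oscillation occurs in practice. We have not tested the new tolerances numerically.

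## References

Absil PA, Mahony R, Andrews B (2005) Convergence of the iterates of descent methods for analytic cost functions. SIAM J Optim 16:531–547

Attouch H, Bolte J, Svaiter BF (2013) Convergence of descent methods for semi-algebraic and tame problems. Math Program 137:91–129

Basu S, Mohammad-Nezhad A (2025) On the convergence of critical points on real algebraic sets and applications to optimization. arXiv:2506.20565

Birgin EG, Gardenghi JL, Martínez JM, Santos SA (2021) On the solution of linearly constrained optimization problems by means of barrier algorithms. TOP 29:417–441

Bolte J, Pauwels E (2022) Curiosities and counterexamples in smooth convex optimization. Math Program 195:553–603

Chen H, Fan J, So AMC (2026) A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536

Chiang NY, Zavala VM (2016) An inertia-free filter line-search algorithm for large-scale nonlinear programming. Comput Optim Appl 64:327–354

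De Marchi A, Themelis A (2024) An interior proximal gradient method for nonconvex optimization. Open J Math Optim 5, article 3

Dvurechensky P, Staudigl M (2024) Barrier algorithms for constrained non-convex optimization. arXiv:2404.18724

Gilbert JC, Gonzaga CC, Karas E (2005) Examples of ill-behaved central paths in convex optimization. Math Program 103:63–94

Güler O, Ye Y (1993) Convergence behavior of interior-point algorithms. Math Program 60:215–228

Haeser G, Liu H, Ye Y (2019) Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary. Math Program 178:263–299

Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. J Res Natl Bur Stand 49:263–265

Kurdyka K (1998) On gradients of functions definable in o-minimal structures. Ann Inst Fourier 48:769–783

Monteiro RDC, Zhou F (1998) On the existence and convergence of the central path for convex programming and some duality results. Comput Optim Appl 10:51–77

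Speissegger P (1999) The Pfaffian closure of an o-minimal structure. J Reine Angew Math 508:189–211

Tao M (2026) Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka–Łojasiewicz framework. arXiv:2609.28306

Tapia RA, Zhang Y, Ye Y (1995) On the convergence of the iteration sequence in primal-dual interior-point methods. Math Program 68:141–154

van den Dries L, Miller C (1996) Geometric categories and o-minimal structures. Duke Math J 84:497–540

Wächter A, Biegler LT (2006) On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming. Math Program 106:25–57

Wright SJ, Orban D (2002) Properties of the log-barrier function on degenerate nonlinear programs. Math Oper Res 27:585–613

Xu J, Li G, Pong TK (2026) Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263
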